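# Centralized and Distributed Approximation of Global Max-Min Fair Routing: Thresholds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ commodities share a directed network and split their traffic over several paths. Their globally max-min fair rate vector can be found by linear programming. This paper asks how closely faster methods can approach it.

When the allowed paths are listed and the data are polynomially bounded, a parallel algorithm with nearly linear work gives every commodity its fair rate up to a factor $(1+\epsilon)(K-1)$. We prove that this almost trivial factor is the threshold. For every fixed $K\ge3$, the factor $(1-\epsilon)(K-1)$ is P-hard, and attaining it in nearly linear time would decide polynomially bounded linear programs in nearly linear amortized time.

When all paths are allowed and $K\ge4$, both lower bounds hold with $K-2$ in place of $K-1$. In that model we also prove, unconditionally, that $\Omega(n/\log n)$ rounds of $O(\log n)$-bit messages are needed on $n$-node networks of constant diameter. The parallel and distributed bounds persist if the algorithm may first change every capacity by a small constant fraction.

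If only sorted rate vectors are compared, the corresponding threshold for nearly linear time is logarithmic. Finally, we refute the per-commodity guarantee stated for geometric binning, a deployed allocation method, and prove a replacement.

## I. INTRODUCTION

A traffic engineering system decides how much bandwidth each ingress-egress pair receives and which paths carry it. A common objective is weighted max-min fairness over all splittable routings. Traffic changes quickly, so operators want to compute this allocation fast, and preferably in parallel or at the routers themselves.

Allalouf and Shavitt [1] computed the *global* max-min fair vector by a sequence of linear programs (LPs). They also gave a distributed approximation algorithm that uses no LP solver, but aimed it only at a *locally* fair vector. In their experiments its output was nevertheless within $\epsilon$ of the global vector in every coordinate. This raises the question studied here: what coordinate-wise guarantee, relative to the global vector, can a fast or distributed algorithm have?

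Later systems pursue the same goal. Geometric binning, used in SWAN [2] and Soroush [3], is stated to give each commodity its fair rate within a chosen factor $\alpha$. GATE [4] is a parallel iterative method with a convergence guarantee.

One guarantee is immediate. If every commodity is given $1/K$ of every link, it can send at least $1/K$ of its fair rate. We show that fast algorithms can do essentially no better. Table I lists the results. There $Q=K-1$ when paths are listed, $Q=K-2$ when all paths are allowed, $m$ is the number of links, and $U$ bounds the integer data.

| Comparison with the fair vector | Factor attained in nearly linear time (listed paths) | Factor that is hard ($Q\ge2$) |
|---|---|---|
| commodity by commodity | $(1+\epsilon)(K-1)$, also in parallel | $(1-\epsilon)Q$ |
| after sorting | $O(\log(mKU))$ | $\frac{1-\epsilon}{2}\log_2(Q+1)$, for $Q+1$ a power of two |

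TABLE I. Approximation factors. "Hard" refers to Theorems 3–5, of which the distributed one is for the model with all paths allowed.

The lower bounds come from one construction. We build a network whose optimal link prices carry out an arbitrary computation. The result of that computation determines which of $Q$ commodities is entitled to nearly all of a shared link. An algorithm that cannot perform the computation can do no better than divide the link evenly. The computation is carried by prices rather than flow values, so it survives perturbation of the capacities.

**Related Works.** Lexicographic optima are known to be sensitive to small errors [5], [6]. The closest result is by Abernethy, Schapire and Syed [7]. They show that minimizing an exponential loss finds the two smallest coordinates quickly, while the others may converge arbitrarily slowly. Their examples concern particular methods on abstract feasible sets. Our bounds concern all algorithms in the stated models, on flow networks with small integer data. Hartman *et al.* [8] obtain positive results for a different notion of approximation, which does not bound each coordinate against the optimum.

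Sorted vectors were compared by Kumar and Kleinberg [9], and polylogarithmic factors were obtained for online routing in [10], [11]. Our sorted algorithm follows their use of geometric rate classes, with the exponential link prices of [12].

Exact or high-accuracy two-commodity flow is as hard as linear programming [13], [14], and exact positive linear programming is P-complete [15]. Those problems become easy once a constant relative error is allowed, whereas ours does not. Our coupling links are in the spirit of Itai's reduction [13]. Blin *et al.* [16] derive conditional, almost linear round bounds for several P-complete problems. Our round bound is unconditional.

Section II gives definitions and Section III the two algorithms. Section IV builds the hard network, and Section V derives the lower bounds. Section VI treats geometric binning.

## II. DEFINITIONS, MODEL, AND TOOLS

### A. Max-Min Fairness and Its Approximation

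An instance is a directed graph with $n$ nodes, $m$ links with capacities $c(a)$, and $K$ commodities $(s_i,t_i,dem_i)$. Under *free routing* a commodity may use every path from $s_i$ to $t_i$. Under *tunnel routing* it may use only the paths on an explicit list. Every commodity has at least one allowed path.

Input capacities and demands are integers in $[1,U]$. The size of an instance is $m+K$ plus the total length of the listed tunnels. Throughout, $\epsilon\in(0,1/2]$ is a constant, and "nearly linear" hides factors polylogarithmic in the size and in $U$.

A rate vector $\rho$ is *feasible* if it can be routed within the capacities. The feasible vectors form a convex polytope that is closed under lowering coordinates. The *level* of commodity $i$ is $\rho_i/dem_i$.

**Definition 1** *The globally max-min fair vector $\rho^*$ is the feasible vector in which no rate can be raised without lowering the rate of a commodity whose level is no larger.*

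This vector exists and is unique, and its increasingly sorted levels are lexicographically largest [17]. In particular its smallest level $\lambda^*$ is the maximum concurrent flow value.

**Definition 2** *A feasible $\rho$ is $\alpha$-competitive if $\rho_i\ge\rho_i^*/\alpha$ for all $i$. It is $\alpha$-rank-competitive if, for all $k$, its $k$-th largest level is at least $1/\alpha$ times that of $\rho^*$.*

These are the labelled and sorted readings of Definition 5 in [1].

**Definition 3** *Put $Q=K-1$ for tunnel routing and $Q=K-2$ for free routing, and assume $Q\ge2$. An algorithm beats the threshold if one of the following holds.*

*(a) Its output is $\alpha$-competitive with $\alpha\le(1-\epsilon)q$, where $q=Q$.*

*(b) Its output is $\alpha$-rank-competitive with $\alpha\le(1-\epsilon)q/2$, where $Q=2^q-1$.*

*It beats the threshold up to perturbation if its output is feasible and satisfies (a) or (b) for some modified instance. A modification may multiply each capacity by a factor in $[1-\epsilon_0,1+\epsilon_0]$. In case (a) it may also multiply each demand by a factor in $[1,2]$.*

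Here $\epsilon_0\le1/4$ is the absolute constant of Lemma 2. We take $1/\epsilon_0$ to be an integer.

### B. Approximate Routing of a Given Rate Vector

We use the following result on mixed packing and covering [18], [19]. Given nonnegative matrices $P,C$ with $N$ nonzeros and $\delta\in(0,1]$, one can either find $x\ge0$ with $Px\le\mathbf 1$ and $Cx\ge\mathbf 1/(1+\delta)$, or correctly report that $Px\le\mathbf 1$, $Cx\ge\mathbf 1$, $x\ge0$ is infeasible. This takes $\mathrm{poly}(\log N,1/\delta)$ parallel time and $N\,\mathrm{poly}(\log N,1/\delta)$ work.

Under tunnel routing this gives a procedure *ROUTE*$(r)$. It either routes $r/(1+\delta)$ or correctly reports that $r$ is infeasible. A budget on the cost of the flow may be added as one more packing constraint.

To *search* a parameter $u$ means to find, by bisection on a geometric grid, a value at which *ROUTE* succeeds and such that it fails at $(1+\delta)u$.

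## III. APPROXIMATION ALGORITHMS FOR TUNNEL ROUTING

### A. HEDGE: A Guarantee for Every Commodity

If $K>1+4/\epsilon$, *HEDGE* sets $\delta=\epsilon/8$, searches the rate of each commodity alone in the network, and averages the $K$ flows. Otherwise it sets $\delta=\epsilon/(16K)$ and proceeds as follows.

1. Search a common level $\lambda'$ for all commodities, and put $\lambda=\lambda'/(1+\delta)$.
2. For each $i$, search the level $u_i\ge\lambda$ of commodity $i$, with all others at level $\lambda$. Let $f^i$ be the routing found.
3. Choose $k$ with the smallest $u_k$. Return the average of the $K-1$ routings $f^i$ with $i\ne k$.

**Theorem 1** *Under tunnel routing with $K\ge2$, HEDGE is $(1+\epsilon)(K-1)$-competitive. It uses nearly linear work and polylogarithmic parallel time.*

*Proof:* In the first case the factor is at most $K(1+\delta)^2\le(K-1)e^{\epsilon/2}\le(1+\epsilon)(K-1)$.

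In the second case $\lambda\le\lambda^*\le(1+\delta)^2\lambda$. All levels of $\rho^*$ are at least $\lambda$, so the failure at $(1+\delta)u_i$ shows that $\rho_i^*<(1+\delta)u_i\,dem_i$. Hence every $i\ne k$ receives at least $\rho_i^*/((K-1)(1+\delta)^2)$.

The average of all $K$ routings gives every commodity a level of at least $((K-1)\lambda+u_k)/(K(1+\delta))$. This cannot exceed $\lambda^*$, so $u_k\le(1+7K\delta)\lambda$. The output gives $k$ a level of at least $\lambda/(1+\delta)$. It therefore loses a factor of at most $(1+\delta)^2(1+7K\delta)\le e^{\epsilon/2}\le1+\epsilon$.

The first case runs searches on disjoint sets of tunnels, and the second runs $O(1/\epsilon)$ searches. This gives the resource bounds. ∎

### B. RANK: A Guarantee for the Sorted Vector

*RANK* keeps link prices $w(a)$, initially 1, with sum $\Phi$. A flow $f$ costs $\sum_a w(a)f(a)/c(a)$. The levels of $\rho^*$ lie in $[1/(KU),mU]$. There is one stage for each power of two $t$ in $(1/(2KU),mU]$, and thus $T=O(\log(mKU))$ stages.

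A stage that starts with $\Phi=\Phi_0$ has budget $5\Phi_0$. For $\mu=\Phi_0/K,\,2\Phi_0/K,\,4\Phi_0/K,\dots$ it scans the commodities that it has not yet served. For each such commodity $i$ it does the following.

1. If less than $\mu$ of the budget remains, end the stage.
2. Call *ROUTE* with $\delta=1$ for commodity $i$ alone, with the original capacities, level $t$ and cost at most $\mu$.
3. If a flow $f$ is returned, add it to the solution and mark $i$ served. Charge $\mu$ to the budget, and multiply each $w(a)$ by $1+f(a)/(5c(a))$.

The stage also ends when all commodities are served. The final solution is divided by $\Lambda=4(T+\log_2m)$.

**Theorem 2** *Under tunnel routing, RANK is $O(\log(mKU))$-rank-competitive and uses a nearly linear number of arithmetic operations.*

*Proof:* A charge of $\mu$ raises $\Phi$ by at most $\mu/5$, so a stage at most doubles $\Phi$. Since $1+x/5\ge(6/5)^x$ on $[0,1]$, a link with total load $L\,c(a)$ satisfies $(6/5)^L\le w(a)\le2^Tm$. Thus $L\le\Lambda$, and the output is feasible.

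Suppose a feasible routing gives level $t$ to $k$ commodities. Let $\kappa_1\le\dots\le\kappa_k$ be the costs of their flows at the prices that end stage $t$. Then $\sum_j\kappa_j\le2\Phi_0$.

While fewer than $j\le k$ commodities are served, we have $\mu\le\Phi_0/K+2\kappa_j$. This is clear during the first scan. In a later scan, one of the $j$ cheapest commodities is unserved and was refused at $\mu/2$. Prices only rise, so $\kappa_j>\mu/2$.

If the stage ended with $j-1<k$ commodities served, the charges so far together with the current $\mu$ would total at most $\Phi_0+4\Phi_0$. This contradicts step 1. So $k$ commodities end with level at least $t/(2\Lambda)$.

Apply this to the $k$-th largest level of $\rho^*$, rounded down to a power of two. The resulting factor is $4\Lambda$. Each stage has $O(\log(2K))$ scans, and each scan takes nearly linear time. ∎

## IV. A NETWORK THAT COMPUTES WITH ITS PRICES

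### A. From Equations to Links

A *price system* has nonnegative variables, some of which are marked *taxed*, and equations of the form $e_1+\dots+e_h=1$. A variable may repeat within an equation, and every variable occurs somewhere. For an assignment $p$, let $R(p)$ be the sum of the absolute errors of the equations.

The *core network* of a price system has two commodities, called *controllers*, and two kinds of *priced links*.

- Each variable is a link. Its capacity is its number of occurrences, plus one if it is taxed.
- Each equation has its own *coupling links* $a_1,b_1,\dots,a_{h-1},b_{h-1}$, of capacity 2.

Every priced link has two private end nodes. For each equation we add the *connector* links needed to form the *designated paths*

$$s_1\to b_{k-1}\to a_k\to e_k\to t_1\quad(1\le k\le h),\qquad s_2\to a_k\to b_k\to t_2\quad(1\le k<h),$$

where $b_0$ and $a_h$ are omitted. Here and below, a connector has at least twice the total capacity of all non-connector links. Connectors therefore never restrict the flow, even after perturbation.

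A length function $l\ge0$ on the priced links is *admissible* if every designated path has length at least 1. The *slack* of such a path is its length minus 1, and $S(l)$ is the sum of all slacks.

**Lemma 1** *(i) With capacities $c'$ on the priced links, the maximum total controller flow is $\min c'\cdot l$ over admissible $l$.*

*(ii) Every exact solution $p^*\ge0$ of the price system extends to an admissible $l^*$ with $S(l^*)=0$. For every admissible $l$,*

$$R(l)\le S(l),\qquad c\cdot(l-l^*)=S(l)+\sum_{e\text{ taxed}}\bigl(l(e)-p^*(e)\bigr).\tag{1}$$

*Proof:* (i) The coupling links of an equation form a chain $a_1,b_1,a_2,b_2,\dots$, and a variable link leads only to $t_1$. A path from $s_1$ can enter $a_k$, for $k\ge2$, only from $b_{k-1}$. A path from $s_2$ to $t_2$ enters some $a_k$ and must continue to $b_k$. Hence every controller path contains the priced links of a designated path of the same commodity. We may therefore route on designated paths alone, and (i) is LP duality.

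(ii) Put $l^*(b_k)=\sum_{j\le k}p^*(e_j)$ and $l^*(a_k)=1-l^*(b_k)$. These values are nonnegative and make all slacks zero.

For admissible $l$, let $\sigma_k$ and $\tau_k$ be the slacks of the two kinds of paths of one equation. Subtracting path lengths along the chain gives

$$l(b_k)=\sum_{j\le k}\bigl(l(e_j)-\sigma_j+\tau_j\bigr),\qquad l(a_k)=1+\tau_k-l(b_k),\qquad \sum_kl(e_k)-1=\sum_k\sigma_k-\sum_k\tau_k.\tag{2}$$

The last identity gives $R(l)\le S(l)$. Apart from the tax, the capacity of each priced link equals the number of designated paths through it. This gives the second part of (1). ∎

### B. Programs as Price Systems

A *program* is a fixed sequence of instructions on registers. Initially one register holds 1 and the others hold 0. An instruction sets a register to $\max(0,\Sigma)$, where $\Sigma$ is a signed sum of at most five register values, with repetitions allowed.

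Unroll the program into layers of *gates*. Layer 0 is a single gate of value 1. Layer $k$ has a gate for the initial register and for each register written during the first $k$ instructions. One gate of the layer executes instruction $k$, and the rest copy their predecessors.

Each gate $g$ outside layer 0 then has multisets $I_g^+$ and $I_g^-$ of added and subtracted inputs in the previous layer. Counting repetitions, a gate has at most six inputs and is used at most six times.

The initial gate gets a variable $x_0$ and the equation $36x_0=1$. Every other gate gets variables $x_g,y_g,w_g$, of which $y_g$ is taxed, and the equations

$$w_g+36x_g+\sum_{g'\in I_g^-}x_{g'}=1,\qquad w_g+36y_g+\sum_{g'\in I_g^+}x_{g'}=1.\tag{3}$$

The core network has size linear in the number of gates. Its priced capacities and its path lengths are bounded by absolute constants.

**Lemma 2** *This system has an exact solution $p^*$ in which $p^*(x_g)$ is the value of $g$ divided by $36^{k+1}$, where $k$ is the layer of $g$. There is an absolute constant $\epsilon_0>0$ such that $l^*$ minimizes $c''\cdot l$ over admissible $l$ whenever $|c''(a)-c(a)|\le3\epsilon_0c(a)$ for all priced links $a$.*

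*Proof:* Define $p^*$ layer by layer. Let $A^\pm$ be the sum of $p^*(x_{g'})$ over $I_g^\pm$, and set

$$p^*(x_g)=\frac{\max(0,A^+-A^-)}{36},\qquad p^*(y_g)=\frac{\max(0,A^--A^+)}{36},\qquad p^*(w_g)=1-\max(A^+,A^-).$$

By induction $p^*(x_g)\le1/36$, so $p^*\ge0$. The equations hold, and the values are as claimed.

Now let $l$ be admissible, and write

$$d=l-l^*,\qquad S=S(l),\qquad \Delta=\sum_g|d(x_g)|,\qquad Y=\sum_gd(y_g).$$

By (1), $c\cdot d=S+Y$. Let $r_g$ be the total error of $l$ in the equations of gate $g$, and put

$$\eta_g=\frac1{36}\Bigl(r_g+\sum_{g'\in I_g^+\uplus I_g^-}|d(x_{g'})|\Bigr).$$

Then $\sum_g\eta_g\le(S+6\Delta)/36$ and $|d(x_0)|=\eta_0$. For the other gates, subtracting the two equations (3) gives $|d(x_g)-d(y_g)|\le\eta_g$.

One of $p^*(x_g),p^*(y_g)$ is zero, so one of $d(x_g),d(y_g)$ is nonnegative. In both cases $d(y_g)\ge-\eta_g$. Therefore

$$|d(x_g)|\le|d(y_g)|+\eta_g\le d(y_g)+3\eta_g.$$

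Summing over the gates gives $\Delta\le Y+S/12+\Delta/2$, and hence

$$\Delta+S\le2\,c\cdot d.\tag{4}$$

The other coordinates of $d$ are controlled locally. We have $|d(y_g)|\le|d(x_g)|+\eta_g$. Equation (3) bounds $|d(w_g)|$, and (2) bounds $d$ on the coupling links. Each of these bounds has $O(1)$ terms, and each term occurs in $O(1)$ of them.

So $\sum_ac(a)|d(a)|\le C(\Delta+S)\le2C\,c\cdot d$ for an absolute constant $C$. If $\epsilon_0\le1/(6C)$, then $c''\cdot d\ge(1-6C\epsilon_0)\,c\cdot d\ge0$. ∎

### C. The Fair Vector of the Full Network

Take a price system with an exact solution $p^*$ and $q$ distinct *output* variables $o_1,\dots,o_q$. Extend its core network as follows.

- Add a *bypass link* $z_0$, with connectors from $s_1,s_2$ and to $t_1,t_2$. Its capacity $Z$ is at least 12 times the total priced capacity.
- Add a *prize link* $z$ of capacity $\epsilon_0$, with a connector from every output link.
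- Add $Q$ *candidate* commodities of demand 1, divided into $q$ groups. Group $j$ has one member in case (a) of Definition 3, and $2^{j-1}$ members in case (b). Each member of group $j$ has its own source, connected to $o_j$, and its own sink, reached from $z$.
- Give each controller a demand $W\ge16ZQ^2/(\epsilon\epsilon_0)$.

Every candidate has exactly one path, and the controllers gain only the bypass. This is a free routing instance with $Q+2$ commodities.

For tunnel routing, merge the controllers into one commodity of demand $W$, whose tunnels are the designated paths and the bypass. This leaves $Q+1$ commodities. In both models, multiplying all capacities by $1/\epsilon_0$ gives polynomially bounded integer data.

Call a capacity vector $c'$ *stable* if $l^*$ minimizes $(c'-u)\cdot l$ over admissible $l$, for every $u\ge0$ that is supported on the output links and has total at most $2\epsilon_0$. Priced capacities are at least 1. So by Lemma 2, every perturbation of the network of a program is stable.

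**Lemma 3** *Consider the network, or a modification of it as in Definition 3, with stable capacities $c'$ and demands $dem'$. Suppose $o_j$ is the only output with $p^*(o_j)=0$. Then the fair vector gives group $j$ a total rate of at least $(1-\epsilon/2)c'(z)$, at equal levels.*

*Proof:* Let $\pi_i=1$ for a controller, and $\pi_i=p^*(o_k)$ for a candidate in group $k$. Weak duality shows that every feasible vector satisfies

$$\sum_i\pi_i\rho_i\le\Theta,\qquad\text{where }\Theta=c'\cdot l^*+c'(z_0).\tag{5}$$

By stability $c'\cdot l^*$ is the maximum core flow, which is at most $Z/6$. So $\Theta\le2Z$.

Put $\lambda=\Theta/\sum_i\pi_i\,dem'_i$, so that $\lambda\le2Z/W$. At level $\lambda$ all candidates together use at most $4ZQ/W\le(\epsilon/2)c'(z)$.

Define $\rho$ by giving level $\lambda$ to every commodity outside group $j$, and dividing the rest of $z$ among group $j$ at equal levels. These levels are at least $\lambda$, and (5) holds with equality.

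We check that $\rho$ is feasible. The candidates put a load $u$ on the output links, of total $c'(z)\le2\epsilon_0$. By stability and Lemma 1, the controllers can still send $(c'-u)\cdot l^*$ through the core. Together with the bypass, this is exactly their total rate in $\rho$.

If there are two controllers, each is owed at least a third of that total, and hence at least $Z/4$. This exceeds the entire core flow. The bypass can therefore be divided so as to complete both rates.

It follows that all levels of $\rho^*$ are at least $\lambda$. Inequality (5) then forces level exactly $\lambda$ wherever $\pi_i>0$, that is, outside group $j$. Given these rates, only an equal-level division of the rest of $z$ maximizes the smallest level in group $j$. Thus $\rho^*=\rho$. ∎

**Lemma 4** *Suppose an algorithm that beats the threshold is run on this network. Assume that the instance for which its output is competitive has stable capacities. From the candidates' rates alone one can compute scores $\varphi_1,\dots,\varphi_q\ge0$, with sum at most 1, such that*

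$$\varphi_j\ge\theta:=\frac1{(1-\epsilon/2)q}$$

*whenever $o_j$ is the only output with $p^*(o_j)=0$.*

*Proof:* Let $V\le c'(z)$ be the total candidate rate. If $V=0$, let all scores be zero.

In case (a), let $\varphi_j$ be the rate of candidate $j$ divided by $V$. Lemma 3 gives $\varphi_j\ge(1-\epsilon/2)/\alpha$. This is at least $\theta$, because $(1-\epsilon/2)^2\ge1-\epsilon$.

In case (b), sort the candidate rates as $v_1\ge v_2\ge\cdots$, and put $\varphi_j=kv_k/(2V)$ with $k=2^{j-1}$. The quantity $kv_k/2$ is at most the sum of the $v_i$ with $k/2<i\le k$. These index ranges are disjoint, so the scores sum to at most 1.

If $o_j$ is the only zero output, Lemma 3 shows that the $k$ largest levels of the output are at least $(1-\epsilon/2)c'(z)/(\alpha k)$. This is at least $3\epsilon_0/(8Q^2)$. By (5), a controller's level is at most $2Z/W$, which is smaller. So these $k$ levels belong to candidates, and $\varphi_j\ge(1-\epsilon/2)/(2\alpha)\ge\theta$. ∎

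At most $(1-\epsilon/2)q$ scores can reach $\theta$. The algorithm therefore always rules out some outputs, although it need not identify the zero one. The next section shows that this is already hard.

## V. LOWER BOUNDS

In Theorems 3 and 4 the algorithm need only handle $n$-node instances with $K=K(n)\le n^{1/5}$ commodities. Here $K(n)$ is computable in space $O(\log n)$, and it may be any constant with $Q\ge2$.

### A. Parallel Algorithms

NC denotes polylogarithmic time on polynomially many processors. The proof uses list pruning, a technique from enumerative counting [20].

**Theorem 3** *Under either routing model, if a deterministic NC algorithm beats the threshold, even up to perturbation, then $\mathrm P=\mathrm{NC}$. This holds for acyclic networks with polynomially bounded data in which every path has $O(1)$ links.*

*Proof:* Evaluating a circuit of $T$ NOR gates on given inputs is P-complete. Put $n=T^4$. Split the gates recursively into halves. Working upward, we compute for each block a list of at most $q$ strings that contains the true values of its gates.

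A single gate has the list $\{0,1\}$. Concatenating the lists of two halves gives at most $q^2$ strings, which we prune as follows.

While more than $q$ strings remain, divide them into $q$ parts whose sizes differ by at most one. Write a program that evaluates the circuit and compares the block with each listed string. It leaves 0 in output $j$ if the true string lies in part $j$, and 1 otherwise. A NOR gate is the instruction $\max(0,1-B-B')$.

This program has $O(q^2T)$ instructions and $O(T+q)$ registers. It can be written down in NC without evaluating the circuit. For large $T$ its network has at most $n$ nodes, and we pad it to $n$.

Run the algorithm on this network, and delete every part whose score is below $\theta$. By Lemmas 2 and 4 the true string survives. At least $\epsilon q/2$ parts are deleted, and each holds at least a fraction $1/(2q)$ of the list. So $O(\epsilon^{-1}\log q)$ repetitions suffice.

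Blocks at the same depth are handled in parallel. At the root, test each remaining string against all gates in parallel. Only the true string passes. ∎

*Equal demands.* For constant $K$ and without perturbation, Theorem 3 also holds when all demands are equal, if longer paths are allowed. Replace each output link by $W$ copies in series. Let its candidates enter and leave at any copy, multiply the capacities of $z$ and the connectors by $W$, and give every candidate demand $W$.

A group with total rate $r$ must load some copy by at least $r/W$, and it can load each copy by exactly that amount. The set of feasible level vectors is therefore unchanged.

### B. Distributed Algorithms

In the CONGEST model a node initially knows $n$, its incident links, and the commodities for which it is an endpoint. In each round it may exchange $O(\log n)$ bits with each neighbor, regardless of link direction. Local computation is unlimited. At the end, each source must know its rate.

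We use the standard two-party simulation across a small cut [21]. In our network a single price carries one party's whole input across the cut, in a Cantor-set encoding as in [22]. The messages of the algorithm cannot carry that much information quickly.

**Theorem 4** *Under free routing, suppose a randomized CONGEST algorithm beats the threshold, even up to perturbation, with probability at least $1-\epsilon/4$. Then it needs $\Omega\bigl(n/(\log n\,\log^2K)\bigr)$ rounds. This holds for acyclic networks with $O(n)$ links, constant undirected diameter and polynomially bounded data, in which every directed path has $O(1)$ links.*

*Proof:* Alice holds $\xi\in\{0,1\}^N$ and Bob holds $\zeta\in\mathbb Z_q^N$. We build a program whose only zero output is the one indexed by $\langle\xi,\zeta\rangle\bmod q$.

Alice's part starts with $E=1$ and $X=0$. For $i=N,\dots,1$ it executes $X\leftarrow X+2\xi_iE$ and then $E\leftarrow3E$. Afterwards $X/E=\sum_i2\xi_i3^{-i}$.

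Bob's part executes, for $i=1,\dots,N$,

$$B\leftarrow\max(0,3X-E),\quad B'\leftarrow\max(0,3X-2E),\quad B\leftarrow B-B',\quad X\leftarrow3X-2B.$$

At the start of step $i$, the ratio $3X/E$ lies in $[2\xi_i,2\xi_i+1)$. So the step yields $B=\xi_iE$ and removes the leading digit of $X/E$.

Bob can now run Boolean circuits on the values $0$ and $E$, with NOR computed as $\max(0,E-B-B')$. After step $i$ he adds $\xi_i\zeta_i$ to a binary counter modulo $q$, using $O(\log q)$ instructions and registers. At the end he decodes the counter into the $q$ outputs. The program has $O(N\log^2q+q^2\log q)$ gates, so we may take $N=\Theta(n/\log^2q)$.

Give Alice the variable links and coupling links of her layers, and give Bob everything else. Attach her connectors to four proxy nodes instead of $s_1,s_2,t_1,t_2$, and join each proxy to its terminal by one connector.

The only other links across the cut are the $O(1)$ connectors by which Bob's first layer reads $X$ and $E$. They do not depend on the inputs. Choose $Z$, $W$ and the connector capacities from input-independent upper bounds. Pad each side to a fixed size with pendant nodes.

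Each player can now simulate their own side. A run of $r$ rounds gives a protocol with $C=O(r\log n)$ bits. Bob holds all candidate sources, so he knows the scores. He guesses $j$ with probability $\varphi_j$, and guesses arbitrarily with the remaining probability. By Lemma 4 he is right with probability at least

$$(1-\epsilon/4)\,\theta\ge(1+\epsilon/4)/q.$$

Take uniform inputs, and fix the random choices so as to preserve this probability. We finish with the usual discrepancy bound [23]. Let $\omega$ be a primitive $q$-th root of unity and let $J$ be Bob's guess. The success probability equals

$$\frac1q\sum_{t=0}^{q-1}\mathbb E\,\omega^{t(\langle\xi,\zeta\rangle-J)}.$$

For $t\ne0$, the matrix $(\omega^{t\langle\xi,\zeta\rangle})$ has orthogonal rows of norm $q^{N/2}$, because distinct $\xi$ differ by $\pm1$ in some coordinate. Each transcript is a rectangle on which $J$ depends only on $\zeta$. Its contribution to the expectation therefore has modulus at most

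$$2^{N/2}\cdot q^{N/2}\cdot q^{N/2}\big/(2^Nq^N)=2^{-N/2}.$$

The success probability is thus at most $1/q+2^{C-N/2}$. Hence $C\ge N/2-\log_2(4q/\epsilon)$, which gives the bound on $r$. ∎

These networks can be collected at one node in $O(n)$ rounds, so for fixed $K$ the bound is tight up to a logarithm. In contrast, for fixed $K$ the factor $(1+\epsilon)K$ takes only polylogarithmically many rounds on them. It suffices to average approximate maximum flows of the separate commodities. On paths of at most $h$ links, these can be found in $\mathrm{poly}(h,1/\epsilon,\log n)$ randomized rounds [24].

### C. Centralized Algorithms

A *box system* asks whether $Bx=\beta$ has a solution $x\in[0,1]^\nu$, where $B$ and $\beta$ are integral and no equation is identically zero. Its size is $N=\nu+\sum|B_{ik}|+\sum|\beta_i|$.

This covers the polynomially bounded LPs of [14], whose integer coefficients and feasible solutions are polynomially bounded. To convert such an LP, add slack variables and scale variables and rows by powers of two. Then expand the coefficients in binary, using equations $2x'=x$ and a variable fixed to 1. The resulting size exceeds the number of nonzeros by a logarithmic factor.

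If a box system is infeasible, then

$$\|Bx-\beta\|_1\ge2^{-N}\quad\text{for all }x\in[0,1]^\nu.\tag{6}$$

Indeed, the minimum is the positive value of an LP. Its denominator divides a subdeterminant of $B$, and every such subdeterminant has magnitude at most $2^N$.

By the minimax theorem, (6) holds exactly when there are $y$ with $\|y\|_\infty\le1$ and $v\in[0,N]^\nu$ such that $v\ge B^{T}y$ and $\beta\cdot y-\sum_kv_k\ge2^{-N}$. The constant $2^{-N}$ can be produced by $N$ halvings. So each box system has an *alternative* of size $O(N\log N)$, and exactly one of the two is feasible.

**Lemma 5** *From $q$ box systems one can build, in linear time, a price system with $q$ outputs. It has an exact solution $p^*$ in which $p^*(o_j)=0$ exactly when system $j$ is infeasible, and for which the unperturbed capacities are stable.*

*Proof:* Treat the systems separately, with no taxed variables. For one system, put $L=2N$ and consider the relations

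$$x_k+\bar x_k=\gamma_0,\qquad Bx=\beta\gamma_0,\qquad2\gamma_{i+1}=\gamma_i\quad(0\le i<L).$$

Move negative terms to the other side. Express each relation "left = right" by the two equations $w+\text{left}=1$ and $w+\text{right}=1$, with a new variable $w$. Add the equation $w_0+N\gamma_0=1$. The output is $\gamma_L$.

If the system is feasible, take $\gamma_0=1/N$ and a solution scaled by $1/N$. Otherwise take $\gamma_0=0$ and $x=\bar x=0$. In both cases this extends to an exact solution $p^*$.

Now let $p\ge0$ be arbitrary, and write $R=R(p)$. The halving relations give $p(\gamma_L)\le2^{-L}p(\gamma_0)+R$. In the feasible case we use $p(\gamma_0)\le(1+R)/N$.

In the infeasible case, truncate each $p(x_k)$ at $p(\gamma_0)$. The truncated vector violates $Bx=\beta\gamma_0$ by at most $NR$ in total. Then (6) gives $p(\gamma_0)\le N2^NR\le2^LR$.

In both cases $p(\gamma_L)\le p^*(\gamma_L)+2R$. By (1), for admissible $l$ and any $u$ as in the definition of stability,

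$$(c-u)\cdot(l-l^*)\ge S(l)-2\epsilon_0\cdot2S(l)\ge0.$$ ∎

The sampling step below is a uniform version of Ko's tournament argument [25].

**Theorem 5** *Under either routing model, suppose a deterministic algorithm beats the threshold for $K$ commodities. Then any $T$ box systems of size at most $N$ can be decided by a zero-error randomized procedure that makes, in expectation,*

- *at most $4T/\epsilon$ calls to the algorithm, on instances of size $O(qN\log N+K)$ with polynomially bounded data, and*
- *$O(q\,\epsilon^{-1}\log(2T))$ calls to an ordinary LP solver.*

*If $q=2$, one call to the algorithm decides a single system.*

*Proof:* Pair each system with its alternative. If $q=2$, apply Lemma 5 to this pair. The infeasible member is the one with score at least $\theta>1/2$.

For general $q$, work in rounds. Choose a position $j$ uniformly. Sample $q-1$ undecided pairs independently and uniformly, and decide them with the solver. Put their feasible members in the positions other than $j$.

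For each pair undecided at the start of the round, place each of its two members in position $j$ and run the algorithm. If $\varphi_j<\theta$, declare that member feasible. This is correct by Lemmas 4 and 5.

Consider a uniformly random undecided pair, with its feasible member in position $j$. The $q$ systems in the network are then independent and identically distributed, and their joint distribution does not depend on $j$. At most $(1-\epsilon/2)q$ scores reach $\theta$, so the pair is decided with probability at least $\epsilon/2$.

The expected number of undecided pairs therefore falls by a factor $1-\epsilon/2$ in each round. Summing over rounds gives both bounds. ∎

When $T$ is a sufficiently large polynomial in $N$, the solver calls are negligible. So a nearly linear time algorithm that beats the threshold for one fixed $K$ would decide polynomially bounded LPs in nearly linear amortized time. Taking $K=\Theta(N)$ in case (b), the same follows from a nearly linear time algorithm that is $o(\log(mKU))$-rank-competitive. In this sense Theorems 1 and 2 are both optimal.

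## VI. AN EXAMPLE: GEOMETRIC BINNING

Geometric binning [2], [3, Eq. 3] has parameters $\alpha>1$ and $r_0>0$. We take unit demands and assume $r_0\le\lambda^*$. Put $r_k=\alpha^kr_0$.

Round $k\ge1$ maximizes the total rate. Frozen commodities keep their rates, and all others are confined to $[r_{k-1},r_k]$. Those that end below $r_k$ are then frozen.

It is stated in [3], with the proof attributed to [2], that every final rate lies in $[\rho_i^*/\alpha,\alpha\rho_i^*]$. This fails even when every commodity has a single path.

Take $r_0=1$ and commodities $A_i,A_i',B_i$ for $i=1,\dots,h$, together with one more commodity $C$. For each $i$, one link of capacity $1+\alpha$ carries $A_i$ and $B_i$, and another carries $A_i'$ and $B_i$. A further link of capacity $(h+1)\alpha$ carries $C$ and all the $A_i$.

In round 1, the rates of a triple total at most $2(1+\alpha)-\rho(B_i)\le1+2\alpha$. The unique optimum is therefore the second row of Table II. It fills every link, so later rounds change nothing.

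| | $A_i,\ A_i'$ | $B_i$ | $C$ |
|---|---|---|---|
| fair rate | $(1+\alpha)/2$ | $(1+\alpha)/2$ | $\alpha+h(\alpha-1)/2$ |
| binning | $\alpha$ | $1$ | $\alpha$ |

TABLE II. Rates in the example, with $K=3h+1$ commodities.

Commodity $C$ loses a factor $1+h(\alpha-1)/(2\alpha)$, which is linear in $K$. For $\alpha=2$, sixteen commodities already violate the stated bound. Binning does, however, have an exact guarantee of another kind.

**Theorem 6** *With unit demands, $r_0\le\lambda^*$ and exactly solved rounds, geometric binning returns the globally max-min fair vector for some demands $dem_i'\in[1,\alpha]$.*

*Proof:* Let $\rho^k$ be the vector after round $k$, and let $\rho$ be the final vector. Rates never decrease. Let $G_0=\emptyset$, and let $G_k$ be the set of commodities that cannot be raised in any feasible vector dominating $\rho^k$. These sets are nested, and the rates of their members never change again.

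A commodity frozen in round $k$ belongs to $G_k$, since otherwise a small increase would improve that round's objective. So every $i\in G_k\setminus G_{k-1}$ was unfrozen at the start of round $k$, and has $\rho_i\in[r_{k-1},r_k]$. Set $dem_i'=\rho_i/r_{k-1}$. The commodities whose level is at most that of $i$ are then exactly those of $G_k$.

Suppose a feasible $y$ has $y_i>\rho_i$ and $y_j\ge\rho_j$ for all $j\in G_k$. By averaging, there is a feasible $y'\ge\rho^k$ that is strictly larger than $\rho^k$ outside $G_k$. For small $\tau>0$, the vector $(1-\tau)y'+\tau y$ dominates $\rho^k$ and raises $i$. This contradicts $i\in G_k$. ∎

For $\alpha\le2$, Theorem 6 says that binning is 1-competitive up to perturbation. By Theorems 3 and 4, even a guarantee of this kind, on weighted instances, is P-hard and needs almost linearly many rounds.

## VII. CONCLUDING REMARKS

The retreat from global to local fairness in [1] reflects a real barrier. Over listed tunnels, the best per-commodity factor available in parallel or in nearly linear time is $K-1$, unless $\mathrm P=\mathrm{NC}$ or linear programming has the amortized speedup of Theorem 5, respectively. Two commodities admit a fast approximation scheme, and under the same assumptions three do not. Much stronger guarantees are possible if one compares sorted vectors, or if one uses an LP solver and accepts perturbed demands.

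Several questions remain. Under free routing our lower bound is $K-2$, and we have not determined the exact threshold. We do not know whether the logarithmic factor of *RANK* can be attained in parallel. Our constructions also rely on directed links, so undirected networks with free routing remain open.
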